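# The Exact Trade-off between Size and Error in Approximate Equivalence of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating the minimal $\epsilon$-equivalent MDP of a tabular MDP with $n$ states. Even-Dar and Mansour gave a $(2\sqrt n,\sqrt n)$-approximation with respect to size and error. We give a deterministic polynomial algorithm that, when the minimal $\epsilon$-equivalent MDP has $k$ states, finds a $k\epsilon$-equivalent MDP with at most $k$ states. This yields an $\big(n/(\lfloor\beta\rfloor+1),\beta\big)$-approximation for every $1\le\beta<n$, and in particular a $(\sqrt n,\sqrt n)$-approximation. We also show that for $\beta\le n^{1-\eta}$, with any fixed $\eta>0$, achieving any smaller size ratio is NP-hard, even for MDPs with a single action.

## 1 Introduction

Markov Decision Processes (MDPs) are the standard model of an agent whose actions affect both its immediate reward and its future state. When many states behave almost alike, one would like to merge them and plan in the smaller model. The quality of such a model has two parameters: its number of states, and its error in the rewards and next state distributions. We ask which combinations of the two can be guaranteed in polynomial time.

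With no error allowed, the minimal model can be computed in polynomial time, as shown by Givan *et al.* [4]. Dean *et al.* [1] introduced $\epsilon$-homogenous partitions and a heuristic for finding small ones. Even-Dar and Mansour [2] showed that measuring the error in $L_1$ controls the loss of the induced policy, and that finding the minimal $\epsilon$-equivalent MDP is NP-hard. Their main theorem is a bicriteria approximation: for an MDP with $n$ states, it finds a $\sqrt n\,\epsilon$-equivalent MDP that is at most $2\sqrt n$ times larger than the minimal $\epsilon$-equivalent one. We know of no later improvement of this guarantee.

A related line of work concerns labelled Markov chains. Kiefer and Tang [5] proved that deciding whether there is an $\epsilon$-quotient of a given size is NP-complete, and gave algorithms with bounds on the error, evaluating the size empirically. Spork *et al.* [9] proved NP-completeness for a related notion of approximate bisimilarity. Hardness results are also known for finding exact aggregations of linear systems and networks [6, 7]. These works do not determine an approximation ratio.

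In this paper we determine the ratio exactly. Suppose the error may grow by a factor $\beta$, where $1\le\beta\le n^{1-\eta}$ for a fixed $\eta>0$. Unless P = NP, the best size ratio achievable in polynomial time is

$$\frac{n}{\lfloor\beta\rfloor+1}.$$

For $\beta=\sqrt n$ this is less than half the ratio of [2], and no further improvement is possible, even in lower order terms. For $\beta=1$ it settles the approximability of the size alone, which was left open in [2]: the best ratio is $n/2$.

Both bounds come from one threshold. If there is an $\epsilon$-equivalent MDP with $k$ states, our algorithm finds a $k\epsilon$-equivalent MDP with at most $k$ states. On the other hand, with any error below $k\epsilon$ it is NP-hard to save even one of the $n$ states. The running time of our algorithm is a polynomial of very large degree, which we have not tried to reduce.

## 2 Model

**Definition 1.** *An MDP is a tuple $M=(S,A,P,R)$, where $S$ is a set of $n$ states, $A$ is a finite set of actions, $P(s,t,a)$ is the probability of moving from $s$ to $t$ under action $a$, and $R(s,a)$ is the expected reward.*

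The MDP is given as a table of rational numbers, and $\epsilon>0$ is rational. For $B\subseteq S$ we write $P(s,B,a)=\sum_{t\in B}P(s,t,a)$. We use the notions of [2] with the $L_1$ norm.

**Definition 2.** *An MDP $M_1=(S_1,A,P_1,R_1)$ is an $\epsilon$-homogenous partition of $M$ if there is a surjection $\phi:S\to S_1$ such that for all $s\in S$ and $a\in A$,*

$$|R(s,a)-R_1(\phi(s),a)|\le\epsilon,\qquad \sum_{t\in S_1}\big|P(s,\phi^{-1}(t),a)-P_1(\phi(s),t,a)\big|\le\epsilon .$$

*Two MDPs are $\epsilon$-equivalent if they have a common $\epsilon$-homogenous partition.*

An $\epsilon$-homogenous partition of $M$ is $\epsilon$-equivalent to $M$. Conversely, if $M'$ is $\epsilon$-equivalent to $M$, then $M$ has an $\epsilon$-homogenous partition no larger than $M'$. Hence the minimal size is the same for both notions, and we denote it by $\mathrm{OPT}$. An *$(\alpha,\beta)$-approximation* returns a $\beta\epsilon$-equivalent MDP with at most $\alpha\cdot\mathrm{OPT}$ states.

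It is convenient to work directly with partitions of the set $S$.

**Definition 3.** *Let $Q$ be a partition of $S$ into blocks. Let $X_Q$ be the convex set of tuples $(r_a,p_a)_{a\in A}$, where $r_a\in\mathbb R$ and $p_a$ is a distribution on $Q$. Distances are measured in the norm $\max_a\max\{|r_a|,\|p_a\|_1\}$. The profile of a state $s$ is*

$$\psi_Q(s)=\big(R(s,a),(P(s,B,a))_{B\in Q}\big)_{a\in A}\in X_Q .$$

*The radius of a block $B$ is $\min_{c\in X_Q}\max_{s\in B}\|\psi_Q(s)-c\|$. The error of $Q$ is the largest radius of a block.*

An MDP on the blocks of $Q$ is a choice of one point of $X_Q$ for each block. Thus $Q$ gives an $\epsilon$-homogenous partition exactly when its error is at most $\epsilon$. The radii, and centers attaining them, can be computed in polynomial time by linear programming.

## 3 Markov Decision Process Refinement

Our algorithm uses the refinement process of Even-Dar and Mansour [2], which we recall in our notation. For a partition $Q$, let $G_Q$ be the graph on $S$ in which two states are adjacent if they lie in the same block and their profiles are at distance at most $2\epsilon$. We say that $Q$ is *closed* if every block is connected in $G_Q$. The *closure* $\mathrm{cl}(Q)$ is obtained by repeatedly replacing $Q$ by the connected components of $G_Q$ until it is closed. This takes at most $n$ rounds.

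For the analysis, fix a partition $\Pi$ with $\mathrm{OPT}$ blocks and error at most $\epsilon$, and call its blocks *classes*. A set of states is *safe* if it is a union of classes. A partition is safe if all its blocks are safe, in which case it has at most $\mathrm{OPT}$ blocks. The following is essentially Lemma 5 of [2].

**Lemma 1.** *Let $Q$ be safe. For every class $K$ there is $c_K\in X_Q$ such that $\|\psi_Q(s)-c_K\|\le\epsilon$ for all $s\in K$. Consequently every class is a clique in $G_Q$, and $\mathrm{cl}(Q)$ is safe.*

*Proof.* Take the center of $K$ in $X_\Pi$, and add up the probabilities of the classes within each block of $Q$. This operation maps $\psi_\Pi(s)$ to $\psi_Q(s)$ and does not increase distances, so it gives $c_K$. By the triangle inequality $K$ is a clique. Hence each round of the closure preserves safety. □

## 4 Hardness of Approximation

We use the following problem, known as **positive one-in-three SAT**.

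**Lemma 2.** [8; 3, problem LO4] *Given $m$ variables and a nonempty list of clauses, each a set of three variables, it is NP-complete to decide whether some assignment makes exactly one variable true in every clause.*

As in the Subset Sum reduction of [5], merging two states will impose linear equations on the blocks. In our construction every merge imposes all the equations. In a negative instance, the equations then force a whole chain of states into one block.

**Lemma 3.** *Given such an instance and integers $k\ge2$ and $n\ge k(m+1)$, one can construct, in time polynomial in $n$ and the instance, a number $\epsilon>0$ and an $n$-state MDP with rewards in $[0,1]$ such that:*

1. *If the instance is satisfiable, then $\mathrm{OPT}\le k$.*
2. *Otherwise, every partition with fewer than $n$ blocks has error at least $k\epsilon$.*

*Moreover, one can require either that $\epsilon=1/(3k)$ or that there is a single action.*

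*Proof.* The states are $z_1,\dots,z_k$, a copy $v^i$ of each variable $v$ for each $1\le i<k$, and padding states that bring the total to $n$. The rewards do not depend on the action. Padding states have reward $0$, and

$$R(z_1)=0,\qquad R(z_k)=2k\epsilon,\qquad R(z_i)=(2i-1)\epsilon\ \ (1<i<k),\qquad R(v^i)=2i\epsilon .$$

For each clause $\{u,v,w\}$ and each $i<k$ we define a *test* $\tau$, consisting of two distributions. The first, $\mu_\tau$, is uniform on $\{u^i,v^i,w^i\}$. The second, $\nu_\tau$, gives probability $1/3$ to $z_i$ and $2/3$ to $z_{i+1}$. A partition $Q$ *passes* $\tau$ if $\mu_\tau(B)=\nu_\tau(B)$ for every block $B$. We choose $\epsilon$ and the transitions so that the following holds.

> $(*)$ If $Q$ passes all the tests, then $P(s,B,a)$ does not depend on $s$, for every block $B$ and action $a$. If $Q$ fails a test, then the profiles of any two distinct states are at distance at least $2k\epsilon$.

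In the first construction $\epsilon=1/(3k)$, and there is an action $(s,\tau)$ for every state $s$ and test $\tau$. Under this action $s$ moves according to $\mu_\tau$, and all other states move according to $\nu_\tau$. If $Q$ fails $\tau$, then $\sum_B|\mu_\tau(B)-\nu_\tau(B)|\ge2/3=2k\epsilon$. Thus $(*)$ holds.

In the second construction there is one action $a$. Number the tests $1,\dots,N$ and the states $s_1,\dots,s_n$, and let

$$\sigma=3\sum_{\tau=1}^N4^{\tau-1}(\mu_\tau-\nu_\tau),\qquad P(s_i,t,a)=\frac1n+\frac{i\,\sigma(t)}{n^24^N},\qquad \epsilon=\frac1{kn^24^N}.$$

The entries of $\sigma$ are integers of absolute value less than $4^N$ and sum to zero, so $P$ is stochastic. If all tests are passed, then $\sigma(B)=0$ for every block. Otherwise, take a block $B$ and a least $\tau$ with $\mu_\tau(B)\ne\nu_\tau(B)$. The number $3(\mu_\tau(B)-\nu_\tau(B))$ is a nonzero integer in $[-3,3]$, so $\sigma(B)$ is not divisible by $4^\tau$. Since the block sums of $\sigma$ add up to zero, $\sum_B|\sigma(B)|\ge2$. This gives $(*)$.

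Suppose the instance is satisfiable. Form $k$ blocks, the $i$th containing $z_i$. Put $v^i$ with $z_i$ if $v$ is true and with $z_{i+1}$ otherwise, and put the padding states with $z_1$. This partition passes all the tests, and the rewards in its $i$th block are within $\epsilon$ of $(2i-1)\epsilon$. By $(*)$ its error is at most $\epsilon$.

Now suppose $Q$ has fewer than $n$ blocks and error less than $k\epsilon$. Some two states share a block, so by $(*)$ all tests are passed. The rewards of $z_1$ and $z_k$ differ by $2k\epsilon$, so they lie in different blocks. Hence some $z_i$ and $z_{i+1}$ lie in different blocks. The block of $z_i$ then contains exactly one of $u^i,v^i,w^i$ for each clause $\{u,v,w\}$, and the instance is satisfiable. □

**Theorem 1.** *Fix $\eta>0$ and a function $1\le\beta(n)\le n^{1-\eta}$ such that $\lfloor\beta(n)\rfloor$ is computable in time polynomial in $n$. Unless P = NP, no polynomial algorithm always returns a $\beta(n)\epsilon$-equivalent MDP with strictly fewer than*

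$$\frac{n}{\lfloor\beta(n)\rfloor+1}\cdot\mathrm{OPT}$$

*states. This holds even if the guarantee is required only for large $n$ and MDPs with a single action.*

*Proof.* Apply Lemma 3 with $n=(2m+2)^{\lceil1/\eta\rceil}$ and $k=\lfloor\beta(n)\rfloor+1$. This is possible because $k(m+1)\le n^{1-\eta}(2m+2)\le n$. On a satisfiable instance the algorithm returns fewer than $n$ states. On an unsatisfiable one it cannot, since $\beta(n)<k$. □

## 5 Approximation Scheme

Given an integer $k$, call a block *bad* if its radius exceeds $k\epsilon$. Call a partition *good* if it has at most $k$ blocks and none is bad. Our goal is to find a good partition when $k=\mathrm{OPT}$.

We first describe the idea. A bad block always has a safe cut between two layers of some breadth first search. By guessing such cuts and taking closures, one reaches a good partition in $O(\log k)$ steps. Enumerating all the guesses, however, takes quasi-polynomial time. We show that either a constant number of steps suffices, or the classes are arranged almost along a path. In the second case only polynomially many correct guesses matter. We give the guesses weights and discard the light ones, and this cannot discard too much of the correct weight.

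**Moves.** Let $Q$ be closed and $B\in Q$. The *layering* of $B$ from $s\in B$ is $V_0,\dots,V_D$, where $V_i$ is the set of states at distance $i$ from $s$ in $G_Q$, and the *depth* $D$ is the largest such distance. We write $V_{<i}$ and $V_{>i}$ for the unions of the earlier and later layers. A *longest* layering is one whose depth is the graph diameter of $B$.

A *move* chooses a block $B$, a layering of it, an index $i$, and a set $U$ that is either empty or a connected component of the subgraph induced by $V_i$. It splits $B$ into $V_{<i}\cup U$ and the remainder, and takes the closure. Empty parts are always ignored. There are at most $2n^2$ possible moves. The procedure $\mathit{Explore}(Q)$ examines all partitions reachable from $Q$ in at most $60$ moves, and reports a good one if there is any.

**Windows.** Fix a layering $V_0,\dots,V_D$ with $D\ge1$. A *window* is a tuple $\omega=(l,Y,r,Z)$ such that

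$$0\le l\le D/2<r\le D,\qquad V_{<l}\subseteq Y\subseteq V_{<l}\cup V_l,\qquad V_{>r}\subseteq Z\subseteq V_{>r}\cup V_r .$$

Its *level* is $y(\omega)=1+l+D-r\le n$. The initial window is $\omega_0=(0,\emptyset,D,\emptyset)$. Given a partition $Q_1$, let $Q_\omega$ be the closure of the common refinement of $Q_1$ and $\{Y,Z,S\setminus(Y\cup Z)\}$.

If $Q_\omega$ has no bad block, then $\omega$ has no *successors*. Otherwise choose a bad block and a longest layering of it in $G_{Q_\omega}$. *Label* each state of that block by its index in this new layering, and label all other states by $\bot$. Consider every $i$ with $l<i<r$ such that at most four labels occur in the fixed layer $V_i$. For each subset of these labels, let $U$ be the set of states of $V_i$ that carry them. The corresponding successor is

$$(i,\,V_{<i}\cup U,\,r,\,Z)\ \text{ if } i\le D/2,\qquad (l,\,Y,\,i,\,V_{>i}\cup U)\ \text{ if } i>D/2 .$$

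All successors have a higher level than $\omega$, and at most $32$ of them have any given level.

```
Input  : MDP M, precision ε, integer k
Output : A good partition, or FAIL
(Whenever Explore reports a good partition, return it and stop.)

Q0 = cl({S});  Explore(Q0);
if Q0 has no bad block then return FAIL;
Fix a bad block B0 of Q0 and a longest layering V_0,...,V_D of B0;
foreach Q1 reachable from Q0 in at most 20 moves do
    w(ω0) = 1, and every other window has weight 0;
    for y = 1 to n do
        foreach window ω of level y with w(ω) ≥ n^(-47) do
            Explore(Q_ω);
            foreach successor ω' of ω do
                w(ω') = w(ω') + w(ω) · y / (32 · y(ω')^2);
return FAIL;
```

**Algorithm 1:** Searching for a good partition. Only windows of positive weight are stored.

We say that a window is *expanded* if it passes the weight test.

**Lemma 4.** *Algorithm 1 runs in polynomial time.*

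*Proof.* There are polynomially many choices of $Q_1$, and $\mathit{Explore}$ is polynomial. Since $\sum_{y'>y}y/y'^2\le1$, a window passes on at most its own weight, and only to higher levels. Thus the total weight of each level is at most $1$, and at most $n^{47}$ windows per level are expanded. By induction, the weights at level $y$ are integer multiples of $1/(32^y(y!)^2)$, so they have polynomial length. □

### 5.1 Safe Cuts

In this subsection and the next, $k=\mathrm{OPT}$. Let $Q$ be safe and closed, and consider a layering $V_0,\dots,V_D$ of a block that contains $j$ classes. By Lemma 1, each of these classes lies in one layer or in two consecutive layers.

For $1\le i\le D$, a class *crosses boundary $i$* if it meets both $V_{i-1}$ and $V_i$. The boundary is *free* if no class crosses it, and then $V_{<i}$ is safe. A class crosses at most one boundary, so the number $f$ of free boundaries satisfies

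$$f\ge D-j. \tag{1}$$

**Lemma 5.** *Let $B$ be a bad block, containing $j$ classes, of a safe closed partition $Q$. Then $j>k/2$. Moreover, $B$ has a layering whose depth $D$ and number $f$ of free boundaries satisfy*

$$f>\frac{k-j}{2},\qquad D\ge j-1-\sqrt{2kf}.$$

*Proof.* Let $c$ be the average of the points $c_K$ of Lemma 1 over the classes in $B$. Since $B$ is bad, some $s\in B$ has $\|\psi_Q(s)-c\|>k\epsilon$. Take the layering from $s$, and order the classes by the indices $d_1\le\dots\le d_j$ of the first layers they meet. The point $c_K$ of the $i$th class is within $(2d_i+1)\epsilon$ of $\psi_Q(s)$. By convexity of the norm,

$$\sum_{i=1}^j d_i>\frac{j(k-1)}2. \tag{2}$$

Only the first $i-1$ classes can meet the layers $V_0,\dots,V_{d_i-1}$. Each meets at most two layers, so $d_i\le2(i-1)$. Then (2) gives $j>(k+1)/2$.

Likewise, only the first $i-1$ classes can cross the boundaries $1,\dots,d_i$, so $d_i\le i-1+f$. Since also $d_i\le D$, we have $d_i\le\min\{i-1,D\}+f$. With $h=\max\{0,j-1-D\}$, summing gives

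$$\sum_{i=1}^j d_i\le\frac{j(j-1)}2-\frac{h(h+1)}2+jf .$$

Together with (2) this gives $j(k-j)+h^2<2jf$, which implies both inequalities. □

Hence a safe closed partition is either good or has exactly one bad block. In the second case we define its *slack* to be $k-j$, the number of classes outside the bad block. A good partition has slack $\infty$.

Suppose one safe closed partition refines another, and neither is good. Their bad blocks intersect, since each contains more than half of the classes. So the bad block of the finer partition lies inside that of the coarser one, and the slack does not decrease.

**Lemma 6.** *Let $Q$ be safe and closed, with bad block $B$ and slack $x$.*

1. *A move that splits $B$ into two safe sets, each containing at least $p$ classes, gives a safe partition of slack at least $x+p$.*
2. *If a layering of $B$ has $f\ge1$ free boundaries, then some move gives a safe partition of slack at least $x+f/2$.*
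3. *Some move gives a safe partition whose slack $x'$ satisfies $x'+1\ge\frac54(x+1)$.*

*Proof.* In part 1 the new partition is safe by Lemma 1. Its bad block, if any, lies within one of the two sets.

For part 2, the free boundaries divide $B$ into $f+1$ nonempty safe sets. Cutting at a middle one leaves at least $f/2$ classes on each side.

For part 3, Lemma 5 gives a layering with $2f\ge x+1$, and we apply part 2. □

Call a safe closed partition $Q$ *hard* if $\mathit{Explore}(Q)$ finds no good partition. Put $\kappa=k/10^5$.

**Lemma 7.** *Let $Q$ be hard, with bad block $B$ and slack $x$. Then $x+1\le\kappa$, and in particular $k\ge10^5$. Any move that splits $B$ into two safe sets leaves at most $\kappa$ classes in one of them. Every layering of $B$ has at most $2\kappa$ free boundaries.*

*Proof.* Let $x'$ be the slack of a safe partition obtained from $Q$ in at most one move. Apply Lemma 6(3) a further $59$ times. None of the resulting partitions is good, so $k\ge(5/4)^{59}(x'+1)>10^5(x'+1)$. The claims follow by taking no move, or the moves in parts 1 and 2 of Lemma 6. □

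Next we describe the layers of a hard partition. In a given layering, choose for each boundary $i$ that is not free a class $K_i$ crossing it. These classes are distinct. For $0<i<D$, call $V_i$ *regular* if neither boundary $i$ nor boundary $i+1$ is free, and $V_i$ meets no class other than $K_i$ and $K_{i+1}$. For a regular layer, the block is the disjoint union of the two safe sets

$$Y_i=V_{<i}\cup(V_i\cap K_i),\qquad Z_i=V_{>i}\cup(V_i\cap K_{i+1}).$$

There are $j-D+f$ classes in the block that were not chosen. Each of them, and each free boundary, prevents at most two layers from being regular. Therefore

$$\#\{0<i<D:\ V_i\text{ is not regular}\}\le4f+2(j-D). \tag{3}$$

**Lemma 8.** *The bad block of a hard partition has graph diameter at least $k-5$.*

*Proof.* Let $Q$ be the partition, and let its bad block $B$ have $j$ classes and diameter $D$. No layering is deeper than $D$, so Lemmas 5 and 7 give

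$$j-D\le1+\sqrt{4k\kappa}\le0.007k,\qquad D\ge k-\kappa-0.007k\ge0.99k .$$

Take a longest layering and a state $v\in V_D$. By (3), fewer than $0.015k$ of its inner layers are not regular. Since $k\ge 10^5$, there are regular layers $V_l,V_r$ with

$$D/2-0.02k\le l<D/2<r\le D/2+0.02k .$$

Let $i\in\{l,r\}$. The layer $V_i$ is the union of the cliques $V_i\cap K_i$ and $V_i\cap K_{i+1}$. If it were disconnected, these would be its components, and one move would split $B$ into $Y_i$ and $Z_i$. Each of these sets contains at least $0.4k$ whole layers, and hence at least $0.2k$ classes. This contradicts Lemma 7. So $V_i$ is connected, and any two of its states are at graph distance at most $3$.

Pick $t_l\in V_l$ and $t_r\in V_r$, and let $d$ denote distance in $G_Q$. For $s\in V_g$ and $i\in\{l,r\}$ we claim that

$$d(s,t_i)\le g-i+3\ \text{ if } g\ge i,\qquad d(s,t_i)\le i+3\ \text{ if } g\le i. \tag{4}$$

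For the first bound, walk from $s$ toward the root until reaching $V_i$. For the second, a shortest path from $s$ to $v$ has length at most $D$ and meets $V_i$. At least $D-i$ of its edges come after that point, so at most $i$ come before it.

Choose $\lambda\in(0,1)$ with $\lambda l+(1-\lambda)r=D/2$. Then every $s\in B$ satisfies

$$\lambda\, d(s,t_l)+(1-\lambda)\,d(s,t_r)\le D/2+3 .$$

For $g\le l$ and for $g\ge r$ this follows directly from (4). For $l<g<r$, walk from $s$ and from $t_r$ back to $V_l$. This shows that both distances are at most $2(r-l)+3\le0.08k+3\le D/2+3$.

Adjacent states have profiles within $2\epsilon$ of each other. Hence every profile in $B$ is within $(D+6)\epsilon$ of the point $\lambda\psi_Q(t_l)+(1-\lambda)\psi_Q(t_r)\in X_Q$. Since $B$ is bad, $D+6>k$. □

### 5.2 Correctness of the Search

Assume, for a contradiction, that Algorithm 1 returns FAIL for $k=\mathrm{OPT}$. Then $Q_0$ is hard. From now on $V_i,D,f,K_i,Y_i,Z_i$ refer to the fixed layering of $B_0$. By Lemmas 7 and 8, $f\le2\kappa$ and $D\ge k-5$.

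Define a graph $F$ whose vertices are all $k$ classes, with an edge $K_iK_{i+1}$ for each regular layer $V_i$. It is a disjoint union of paths, some of which may be single vertices. By (3) it has at least $(D-1)-4f-10\ge k-4f-16$ edges. Thus

$$F\text{ has at most }4f+16\text{ components.} \tag{5}$$

By Lemma 6(2), at most one move from $Q_0$ gives a safe partition of slack at least $f/2$. Since $(5/4)^{19}>60$, another $19$ moves, as in Lemma 6(3), give a safe partition $Q_1$ of slack at least $9f+41$. We consider the iteration of the algorithm for this $Q_1$.

Set $Y_0=Z_D=\emptyset$. Call a window *correct* if it has the form $(l,Y_l,r,Z_r)$, where $l=0$ or $V_l$ is regular, and $r=D$ or $V_r$ is regular. There are at most $n^2$ correct windows, and $\omega_0$ is one of them.

**Lemma 9.** *Under the assumption above, an expanded correct window of level $y$ has at least $y/2$ correct successors, at most two at each level.*

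*Proof.* Let the window be $\omega=(l,Y_l,r,Z_r)$, and put $W=B_0\setminus(Y_l\cup Z_r)$. The partition $Q_\omega$ is safe and closed. It was explored without success, so it is hard. Let $B\subseteq B_0$ be its bad block and $x$ its slack.

A class $K_i$ lies in $Y_l$ if $i\le l$, in $W$ if $l<i\le r$, and in $Z_r$ if $i>r$. The block $B$ lies in one of these three sets. If it were in $Y_l$ or in $Z_r$, it would miss at least $D/2-f>\kappa$ of the classes $K_i$, contrary to Lemma 7. So $B\subseteq W$. Counting the classes $K_i$ outside $W$, and recalling that $Q_\omega$ refines $Q_1$, we obtain

$$x\ge y-1-f,\qquad x\ge9f+41. \tag{6}$$

The layering of $B$ that defines the labels has depth at least $k-5$ by Lemma 8. Since $B$ contains $k-x$ classes, (1) shows that it has at least $x-5$ free boundaries. They divide $B$ into at least $x-4$ nonempty safe *pieces*. We regard $W\setminus B$, if nonempty, as one more piece. Different pieces have disjoint sets of labels, and each class carries at most two labels.

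The classes in $W$ meet each path of $F$ in a subpath or not at all. By (5), they induce a forest with at most $4f+16$ components. Deleting its edges that join different pieces leaves at least $x-4$ components. The number $N$ of such edges is therefore at least $x-4f-20$, and by (6),

$$2N\ge(y-1-f)+(9f+41)-8f-40=y .$$

Let $K_iK_{i+1}$ be one of these edges. Both classes lie in $W$, so $l<i<r$. The layer $V_i$ is regular, so it carries at most four labels. The labels of $K_i$ are disjoint from those of $K_{i+1}$, so both $V_i\cap K_i$ and $V_i\cap K_{i+1}$ are among the sets $U$ that are tried. Thus $\omega$ has the correct successor $(i,Y_i,r,Z_r)$ if $i\le D/2$, and $(l,Y_l,i,Z_i)$ otherwise.

Different edges give different successors. Each level corresponds to at most two values of $i$, and each $i$ gives at most one correct successor. □

**Lemma 10.** *For $k=\mathrm{OPT}$, Algorithm 1 returns a good partition.*

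*Proof.* We continue to assume that it fails. Define the potential $\Phi(\omega)=w(\omega)\,y(\omega)^{44}$, using the final weights of the iteration for $Q_1$. The weight of a window does not change after its level is reached.

Let $\omega$ be an expanded correct window of level $y$. At most $2\lfloor y/8\rfloor\le y/4$ of its correct successors have level at most $9y/8$. By Lemma 9, at least $y/4$ of them have a higher level. The potential that $\omega$ contributes to its correct successors is therefore at least

$$\frac y4\cdot\frac{w(\omega)\,y}{32}\left(\frac{9y}8\right)^{42}=\frac{(9/8)^{42}}{128}\,\Phi(\omega)\ge\Phi(\omega),$$

since $(9/8)^6>2$. Summing over the expanded correct windows,

$$\sum_{\omega\text{ correct},\ \omega\ne\omega_0}\Phi(\omega)\ \ge\sum_{\omega\text{ correct and expanded}}\Phi(\omega).$$

The window $\omega_0$ is expanded and has potential $1$. After cancelling common terms, the correct windows that were not expanded have total potential at least $1$. But there are at most $n^2$ of them, and each has potential less than $n^{-47}n^{44}$. This is a contradiction. □

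Lemmas 4 and 10 now give the main theorem.

**Theorem 2.** *There is a deterministic polynomial algorithm that, given an MDP $M$ and $\epsilon>0$, returns an $(\mathrm{OPT}\cdot\epsilon)$-homogenous partition of $M$ with at most $\mathrm{OPT}$ states. Moreover, for every $1\le\beta<n$ there is a deterministic*

$$\left(\frac{n}{\lfloor\beta\rfloor+1},\ \beta\right)\text{-approximation},$$

*whose running time is bounded by a polynomial that does not depend on $\beta$. In particular, there is a $(\sqrt n,\sqrt n)$-approximation.*

*Proof.* Run Algorithm 1 for $k=1,2,\dots$ until it first succeeds, say at $k'$. By Lemma 10, $k'\le\mathrm{OPT}$. The centers of the blocks found define a $k'\epsilon$-homogenous partition with at most $k'$ states. This proves the first claim.

For the second claim, return this MDP if $k'\le\beta$. Otherwise $\mathrm{OPT}\ge k'\ge\lfloor\beta\rfloor+1$, and we return $M$ itself. It has error $0$ and at most $\frac{n}{\lfloor\beta\rfloor+1}\mathrm{OPT}$ states. □

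By Theorem 1, this ratio is optimal for $\beta\le n^{1-\eta}$ unless P = NP.

## 6 Radius versus Diameter

Definition 2 compares each state with the center of its block. One may instead require every two states of a block to be within $\epsilon$ of each other. This pairwise form goes back to [1], and it is the one tested by the algorithm of [2]. The threshold is the same for both forms.

**Theorem 3.** *Theorems 1 and 2 remain true if the error of a partition is the largest distance between two profiles in the same block, both in the definition of $\mathrm{OPT}$ and in the guarantee on the output.*

*Proof.* After rescaling $\epsilon$, this amounts to replacing the radius of a block by half the largest distance between its profiles. The proof of Lemma 3 applies unchanged, and Theorem 1 follows.

For the algorithm, classes are still cliques in $G_Q$ for safe $Q$, because coarsening does not increase distances. Apart from this, the analysis used centers only in Lemmas 5 and 8. A bad block now contains two profiles at distance greater than $2k\epsilon$, so a longest layering has depth $D\ge k+1$. This gives Lemma 8. It also gives $j\ge(D+1)/2>k/2$ and $D>j$, and (1) gives $f>k-j$. These inequalities imply Lemma 5, and the rest of the proof is unchanged. □
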